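\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\logit}{logit}

\title{Optimal Regret and the Exact Violation--Overshoot Trade-off\\
for Closest Sufficient Arm Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A base station that tunes its handover threshold online must find, among $J$
ordered settings, the lowest one whose success rate reaches a target $R$. A lower
setting is a \emph{violation} and a higher one is an \emph{overshoot}. Li, Datta,
Ding, Shroff and Liu bounded the total number of such mistakes over $T$ rounds by
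$\mathcal O(\log J\log T)$, with a policy tuned to the gaps and the horizon. We
give a policy that knows neither and has regret
$(1+o(1))\big(\ln J/C(p,q)+\ln T/\kl(p,R)\big)$. Here $p<R\le q$ are the success
rates on the two sides of the target, and $C(p,q)$ is the capacity of the binary
channel they define. We prove that this sum is optimal. We then determine, to
first order, which pairs of violation and overshoot counts can be guaranteed, and
we attain every such pair without knowing $p$ or $q$. The expected overshoot stays
bounded as $T$ grows. The guarantees hold even if an adversary changes the success
rates in every round, provided the sufficient arms stay at or above $q$ and the
others at or below $p$.
\end{abstract}

\section{Introduction}

A passenger on a high-speed train has little time to move from one cell to the
next. If the handover starts at too weak a signal, it often fails. If it starts at
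too strong a signal, the network pays for needless handovers. \citet{li2020} model
the choice of this signal level as a bandit with $J$ ordered arms. The learner
should play the \emph{closest sufficient arm}, the first whose success rate is at
least $R$, and its regret counts the rounds spent elsewhere. Their main theorem
gives regret $\mathcal O(\log J\log T)$.

This leaves two questions. What is the smallest regret, as a function of both $J$
and $T$, when the success rates are unknown? And since an operator does not regard
the two kinds of mistake as equal, how far can one be exchanged for the other?

We answer both with Priced Threshold Search (PriTS). Its regret is
$(1+o(1))(\ln J/C+\ln T/\kl(p,R))$, and we prove a matching lower bound. For any
chosen $\alpha\in(0,1)$, it can instead guarantee, to first order and on every
instance, at most
\[
 \frac{\alpha\ln J}{I_\alpha}+\frac{\ln T}{\kl(p,R)}\ \text{ violations}
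 \qquad\text{and}\qquad
 \frac{(1-\alpha)\ln J}{I_\alpha}\ \text{ overshoots},
\]
where $I_\alpha$ is the mutual information of the binary channel under the input
law $(\alpha,1-\alpha)$. These pairs form the whole Pareto frontier.

PriTS has two routines. \textsc{Refine} narrows an interval by Bayesian bisection
under a guess of $(p,q)$ and a price for each kind of mistake. \textsc{Hold} plays
a candidate arm while gathering evidence against the arm below it. The policy
never estimates $(p,q)$. It uses the most optimistic guess that has not yet failed
to deliver its promised progress. This is why it tolerates success rates that
change over time.

\section{Threshold Tuning Guarantees Today}
\label{sec:today}

Let the success rates be $r_1\le\dots\le r_J$, and let $a^*$ be the first arm with
$r_{a^*}\ge R$. Put $d=\min_j|r_j-R|$ and
$\delta=\min\{r_{a^*}-R,\ \frac12\min_{j\ne a^*}|r_j-r_{a^*}|\}$. The policy of
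\citet{li2020} runs a binary search with $P$ pulls per probe and then commits.
With $P$ chosen from $\delta$, $J$ and $T$, their Theorem~5.1 bounds the regret by
\begin{equation}\label{eq:source}
 \log J\left(\frac{\log(6\delta^2TJ)-\log\log J+1}{2\delta^2}+1\right),
\end{equation}
which is about $P\log J$. The theorem has a side condition that we read as
$d\ge\sqrt{\log(T\log J)/(2P)}$. The inequality is printed the other way round,
but this is the direction that the last step of the proof needs. The bound is
infinite if $r_{a^*}=R$ or $r_{a^*+1}=r_{a^*}$.

\paragraph{What do later results give?}
If $p=r_{a^*-1}$, $q=r_{a^*}$ and $T$ are known, one can run the noisy binary
search of \citet{gretta2023} with failure probability $1/T$ and then commit. In
their range of parameters this gives regret
$(\ln J+\mathcal O(\ln^{2/3}J\ln^{1/3}T+\ln T))/C(p,q)$. For unknown rates and
fixed $J$, \citet{varude2025} show that a uniformly good policy must pull arm
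$a^*-1$ at least $(1-o(1))\ln T/\kl(p,R)$ times. Their algorithm starts by
sampling all $J$ arms and is evaluated by simulation. We know of no earlier result
that gives the joint rate for unknown $(p,q)$, or the trade-off between the two
kinds of mistake.

\paragraph{Challenge: searching at capacity over an unknown channel.}
The most informative query depends on $(p,q)$, and arms far from $a^*$ need not
reveal these numbers. Restarting the search whenever a guess proves wrong loses a
constant factor. Moreover, $q$ may equal $R$, so the learner may never be able to
certify that its candidate is sufficient.

\section{Problem Formulation}

The learner knows $J\ge2$ and $R\in(0,1)$. In round $t$ it pulls an arm
$A_t\in\{1,\dots,J\}$ and observes $Y_t\in\{0,1\}$, where $1$ is a success. Let
$0\le p<R\le q\le1$. An environment is a \emph{$(p,q)$-instance} if there is an
arm $a^*$ such that, in every round,
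\[
 \mathbb P(Y_t=1\mid\text{past},A_t)\le p\ \text{ if }A_t<a^*,\qquad
 \mathbb P(Y_t=1\mid\text{past},A_t)\ge q\ \text{ if }A_t\ge a^*.
\]
Every instance of Section~\ref{sec:today} has this form, with $q=r_{a^*}$ and
$p=r_{a^*-1}$ (take $p=0$ if $a^*=1$). We write $\kl$ for the Bernoulli relative
entropy in nats, and put
\[
 \gamma=R-p,\qquad \kappa=\kl(p,R)\ge2\gamma^2 .
\]

\subsection{Which Mistakes Are Counted?}

The expected numbers of violations and overshoots are
\[
 V(T)=\E\,\#\{t\le T:A_t<a^*\},\qquad W(T)=\E\,\#\{t\le T:A_t>a^*\}.
\]
Their sum $\Reg(T)=V(T)+W(T)$ is the regret of \citet{li2020}.

\subsection{How Much Information Does a Mistake Buy?}

For $\alpha\in(0,1)$ and a \emph{price}
$\lambda=(\lambda_-,\lambda_+)\in(0,\infty)^2$, define
\[
 I_\alpha(p,q)=\min_m\big[\alpha\,\kl(p,m)+(1-\alpha)\,\kl(q,m)\big],\qquad
 C_\lambda(p,q)=\min_m\max\Big\{\frac{\kl(p,m)}{\lambda_-},
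 \frac{\kl(q,m)}{\lambda_+}\Big\}.
\]
The first minimum is attained at $m=\alpha p+(1-\alpha)q$. The second is attained
at the unique $m\in(p,q)$ where the two ratios agree, which we call the
\emph{balance point}. For the channel with output laws $\mathrm{Ber}(p)$ and
$\mathrm{Ber}(q)$, these quantities are the mutual information and the capacity
per unit cost \citep{verdu1990}. The Shannon capacity is $C=C_{(1,1)}$. For a
nonempty compact convex set $\Lambda\subset(0,\infty)^2$, put
$C_\Lambda=\min_{\lambda\in\Lambda}C_\lambda$. Omitted arguments are $(p,q)$.

\section{Algorithms}

PriTS takes as input $J$, $R$, a price set $\Lambda$ and an integer accuracy
parameter $M$.

\paragraph{Cells.}
We extend the arms to all integers $j\ge0$. Pulling $j>J$ means pulling $J$.
Pulling $0$ means pulling $1$ and recording the outcome $0$. The extended arms
still satisfy the definition of a $(p,q)$-instance. Let
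$B=\lceil J^{1/M^3}\rceil$. The \emph{root} is the integer interval $(0,B^{M^3}]$.
Splitting repeatedly into $B$ equal children gives a tree of \emph{cells} of depth
$M^3$, whose leaves are single arms.

\paragraph{Tests.}
A \emph{batch} of size $s$ consists of $s$ fresh pulls of one arm. It is
\emph{low} if its mean is less than $R-\sqrt{3\ln(Ms)/s}$. To \emph{test} a cell
$(u,v]$ at size $s$, draw one batch of size $s$ from each of $u$ and $v$. The cell
\emph{passes} if the first batch is low and the second is not.

\paragraph{Guesses.}
A \emph{guess} is an integer triple $\theta=(\sigma,i,k)$ with \emph{level}
$\sigma\ge0$, with $0\le i,k<M$, and with $\max\{i,k\}\ge M/4$. Set
\begin{gather*}
 p_\theta=R-R\,\frac{i\,2^{-\sigma}}{M},\qquad
 q_\theta=R+(1-R)\frac{k\,2^{-\sigma}}{M},\\
 b_\sigma=\ln B+M^3(\sigma+1),\qquad
 n_\theta=\left\lceil\frac{b_\sigma}{M^2C_\Lambda(p_\theta,q_\theta)}\right\rceil .
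\end{gather*}
We call $n_\theta$ the \emph{size} of $\theta$, and we list the guesses by
nondecreasing size. Algorithm~\ref{alg:main} works through this list, keeping its
current cell when it changes guess. One iteration of its outer loop is an
\emph{epoch}.

\begin{algorithm}[ht]
\caption{PriTS}\label{alg:main}
\begin{algorithmic}[1]
\State $U\gets$ root; $\theta\gets$ first guess; $\lambda\gets$ any point of $\Lambda$
\Loop
 \State Test $U$ at size $n_\theta$; if it does not pass, set $U\gets$ root
  \Comment{opening test}
 \While{$U$ is not a leaf and \textsc{Refine}$(U,\theta,\lambda)$ returns a pair $(c,\beta)$}
  \State $U\gets c$; $\lambda\gets$ Euclidean projection of
   $\lambda+\beta/(M^3n_\theta)$ onto $\Lambda$
 \EndWhile
 \If{$U$ is a leaf $\{j\}$}
  \State $s\gets\textsc{Hold}(j,n_\theta)$; $\theta\gets$ first guess of size at least $s$
 \Else
  \State $\theta\gets$ next guess
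 \EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\subsection{Where to Look: Refine}

Algorithm~\ref{alg:refine} keeps a probability vector $w$ on the children of $U$.
We write $w(>c)$ for the weight to the right of child $c$. When arm $x$ is pulled,
the child $(u,v]$ \emph{predicts} the success rate $p_\theta$ if $x\le u$, and
$q_\theta$ otherwise. The \emph{bill} $\beta(c)=(\beta_-(c),\beta_+(c))$ counts
the steps of the current call at which $c$ predicted $p_\theta$ and $q_\theta$,
respectively. If $a^*\in c$, this bill bounds the violations and overshoots made
in those steps. The step rule is the randomized bisection of \citet{bz1974}, at a
quantile set by the price.

\begin{algorithm}[ht]
\caption{\textsc{Refine}$(U,\theta,\lambda)$}\label{alg:refine}
\begin{algorithmic}[1]
\State Write the balance point of $C_\lambda(p_\theta,q_\theta)$ as
 $m=\omega p_\theta+(1-\omega)q_\theta$
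\State $w\gets$ uniform; $\lambda_{\min}\gets\min\{\lambda_-,\lambda_+\}$;
 $\lambda_{\max}\gets\max\{\lambda_-,\lambda_+\}$
\For{$\lceil(M+1)/\lambda_{\min}\rceil$ blocks}
 \For{$Mn_\theta$ steps}
  \State Find the child $c=(u,v]$ with $w(>c)\le\omega<w(>c)+w(c)$
  \State Pull $u$ with probability $(\omega-w(>c))/w(c)$, and $v$ otherwise
  \State Update $w$ by Bayes' rule, using the children's predictions
 \EndFor
 \State Let $c$ be a heaviest child, and test it at size $n_\theta$
 \If{$c$ passes and $\lambda\cdot\beta(c)\le(M^2+M+\lambda_{\max}M)\,n_\theta$}
  \State \Return $(c,\beta(c))$
 \EndIf
\EndFor
\State \Return failure
\end{algorithmic}
\end{algorithm}

\subsection{When to Stay: Hold}

A pull made in line~4 of Algorithm~\ref{alg:hold} is a \emph{check}. Checks
accumulate over all calls. If the checks of arm $j$ so far gave $Y_1,\dots,Y_N$,
the \emph{evidence} against $j$ is the mixture likelihood ratio
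\citep{robbins1970}
\[
 E_j=\frac1R\int_0^R\prod_{i=1}^N
 \Big(\frac xR\Big)^{Y_i}\Big(\frac{1-x}{1-R}\Big)^{1-Y_i}dx .
\]
One iteration of the outer loop is a \emph{stage} of size $s$. A call may run
forever.

\begin{algorithm}[ht]
\caption{\textsc{Hold}$(j,n)$}\label{alg:hold}
\begin{algorithmic}[1]
\For{$s=2n,4n,8n,\dots$}
 \While{$E_{j-1}<s\ln^3s$}
  \State If arm $j-1$ has been checked $s$ times in total, \Return $s$
  \State Pull arm $j-1$ and update $E_{j-1}$
 \EndWhile
 \State Draw a batch of size $s$ from arm $j$; if it is low, \Return $s$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Regret Analysis}

\subsection{Upper Bounds}

\begin{theorem}\label{thm:upper}
There are constants $c_0$ and $M_0$, depending only on $R$ and $\Lambda$, such
that the following holds for all $M\ge M_0$, $J\ge2$ and $T\ge3$, and every
$(p,q)$-instance. The violations of PriTS split as $V(T)=V_1+V_2$, with
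$V_1,V_2\ge0$, where
\begin{align}
 \lambda_-V_1+\lambda_+W(T)&\le
 \Big(1+\frac{c_0\ln M}{M}\Big)\frac{\ln J}{C_\Lambda(p,q)}
 +\frac{c_0M^7\ln(M/\gamma)}{\gamma^2}\quad\text{for all }\lambda\in\Lambda,
 \label{eq:search}\\
 V_2&\le\frac{\ln T+4\ln\ln T+c_0\ln(2/\gamma)}{\kl(p,R)} .\label{eq:check}
\end{align}
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The idea is as follows. A successful
call of \textsc{Refine} is cheap whether or not its guess is true, because its
bill is inspected before it returns. A failed call wastes only about a $1/M^3$
share of a full search, and it removes its guess for good. There are at most $M^2$
guesses per level, so all failures together waste an $\mathcal O(1/M)$ share.
Tests are unreliable until their size reaches about $\gamma^{-2}\ln(M/\gamma)$,
but the cost of that period depends on neither $J$ nor $T$. The price updates make
\eqref{eq:search} hold for all $\lambda\in\Lambda$ at once.

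\begin{corollary}[Regret]\label{cor:regret}
Let $\Lambda=\{(1,1)\}$, $L=2+\ln J$ and $M=\max\{M_0,\lceil L^{1/8}\rceil\}$. On
every $(p,q)$-instance and for all $T\ge3$,
\[
 \Reg(T)\le\frac{\ln J}{C(p,q)}+\frac{\ln T+4\ln\ln T}{\kl(p,R)}
 +\mathcal O\Big(\frac{L^{7/8}\ln(L/\gamma)}{\gamma^2}\Big).
\]
With $M=M_0$ instead,
$\Reg(T)=\mathcal O\big(\ln J/(q-p)^2+\ln T/\gamma^2\big)$. The implied constants
depend only on $R$.
\end{corollary}

\begin{proof}
Add \eqref{eq:search} and \eqref{eq:check}. Pinsker's inequality gives
$C\ge(q-p)^2/2\ge\gamma^2/2$, and the first claim follows. For the second, either
$\gamma\ge1/T$, so that $\ln(M_0/\gamma)=\mathcal O(\ln T)$, or the trivial bound
$\Reg(T)\le T$ suffices.
\end{proof}

Thus the product in \eqref{eq:source} becomes a sum. There is no side condition,
and neither $r_{a^*}-R$ nor $r_{a^*+1}-r_{a^*}$ has to be positive. For a direct
comparison, suppose that $a^*>1$, that $6\delta^2T\ge\log J\ge1$, and that the
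side condition of Section~\ref{sec:today} holds. Then
$\ln J/C\le\ln J/(2\delta^2)\le P$ and $\ln T/\kappa\le\ln T/(2d^2)\le P$. Our two
leading terms therefore total at most $2P$, against about $P\log J$ in
\eqref{eq:source}.

\begin{corollary}[Separate guarantees]\label{cor:pair}
For all $\alpha,\varepsilon\in(0,1)$ there are $\Lambda$, $M$ and $c_1$, depending
only on $(R,\alpha,\varepsilon)$, such that on every $(p,q)$-instance and for all
$T\ge3$,
\begin{align*}
 V(T)&\le(1+\varepsilon)\frac{\alpha\ln J}{I_\alpha(p,q)}
 +\frac{\ln T+4\ln\ln T}{\kl(p,R)}+\frac{c_1\ln(2/\gamma)}{\gamma^2},\\
 W(T)&\le(1+\varepsilon)\frac{(1-\alpha)\ln J}{I_\alpha(p,q)}
 +\frac{c_1\ln(2/\gamma)}{\gamma^2}.
\end{align*}
\end{corollary}

\begin{proof}
Let $\Lambda=\{(\frac\mu\alpha,\frac{1-\mu}{1-\alpha}):
\frac\varepsilon3\le\mu\le1-\frac\varepsilon3\}$. For $\lambda\in\Lambda$,
evaluating the definition of $I_\alpha$ at the balance point gives
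$I_\alpha\le(\alpha\lambda_-+(1-\alpha)\lambda_+)C_\lambda=C_\lambda$. Hence
$C_\Lambda\ge I_\alpha$. Choose $M\ge M_0$ with $c_0\ln M/M\le\varepsilon/3$. Apply
\eqref{eq:search} at the two ends of $\Lambda$, use
$(1+\varepsilon/3)/(1-\varepsilon/3)\le1+\varepsilon$, and add \eqref{eq:check} to
the bound on $V_1$.
\end{proof}

\subsection{Matching Lower Bounds}

The lower bounds use only stationary monotone instances, so they apply to the
original model. For $2\le a\le J$, let $\mathcal I_a$ have rate $p$ below arm $a$
and rate $q$ from arm $a$ on. Let $\mathcal I'_a$ be the same instance with the
rate of arm $a-1$ raised to $R$. For a given policy, let $\bar V$, $\bar W$ and
$\bar N$ be the averages over $a$ of $V(T)$, of $W(T)$, and of the expected number
of pulls of arm $a-1$, each computed under $\mathcal I_a$.

\begin{theorem}\label{thm:lower}
Suppose a policy has $\Reg(T)\le G$ on every $\mathcal I_a$ and $\mathcal I'_a$,
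where $1\le G\le T/2$. Then for every $m\in(0,1)$ and every integer $s\in[G,T]$,
\begin{align}
 \kl(p,m)\,(\bar V-\bar N)+\kl(q,m)\,\bar W&\ge
 \Big(1-\frac Gs\Big)\ln\frac{J-1}{2s}-\ln2,\label{eq:L1}\\
 \kl(p,R)\,\bar N&\ge\Big(1-\frac{2G}T\Big)\ln\frac T{2G}-\ln2 .\label{eq:L2}
\end{align}
\end{theorem}

The two inequalities charge disjoint sets of pulls, so the two costs add. To state
the consequences, fix $p$, $R$ and $q$, and take a sequence of pairs $(J,T)$ with
$T\to\infty$ and $\ln J=o(T)$. Call a sequence of policies \emph{consistent} if
its largest regret on the instances $\mathcal I_a$ and $\mathcal I'_a$ is $o(T)$
and at most $(JT)^{o(1)}$. This is the requirement of \citet{lai1985}, adapted to
growing $J$. The policies may depend on $p$, $q$ and $T$.

\begin{corollary}[Exact rates]\label{cor:exact}
\leavevmode
\begin{enumerate}
\item[(a)] The least worst-case regret over $(p,q)$-instances that a consistent
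sequence can have is
\[
 (1+o(1))\Big(\frac{\ln J}{C(p,q)}+\frac{\ln T}{\kl(p,R)}\Big).
\]
If $q=R$, this is the minimax regret over all policies.
\item[(b)] Suppose $\ln T/\ln J\to\rho\in[0,\infty)$, and let $v,w\ge0$. Some
consistent sequence has $V(T)\le(v+o(1))\ln J$ and $W(T)\le(w+o(1))\ln J$,
uniformly over $(p,q)$-instances, if and only if
\[
 v\ge\frac{\alpha}{I_\alpha(p,q)}+\frac{\rho}{\kl(p,R)}
 \quad\text{and}\quad w\ge\frac{1-\alpha}{I_\alpha(p,q)}
 \qquad\text{for some }\alpha\in(0,1).
\]
\end{enumerate}
PriTS attains these rates with inputs that depend only on $J$, $R$ and, in (b),
$\alpha$.
\end{corollary}

Both results are proved in Appendix~\ref{app:lower}. The frontier has a simple
form for small gaps. As $q-p\to0$ we have $I_\alpha/C\to4\alpha(1-\alpha)$. In
units of $\ln J/C$, the search then makes $1/(4(1-\alpha))$ violations and
$1/(4\alpha)$ overshoots. The choice $\alpha=1/2$ minimizes regret. Moving to
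$\alpha=1/4$ doubles the overshoots and removes a third of the search violations.
No point of the frontier removes more than half of them.

\section{Related Work}

Bandits with ordered means and a threshold have mostly been studied as pure
exploration problems, with fixed confidence \citep{garivier2017} or a fixed budget
\citep{cheshire2020,cheshire2021}. For cumulative regret, the coefficient
$1/\kl(p,R)$ appears in the lower bound of \citet{varude2025}, and \eqref{eq:L2}
is a finite-time form of that change-of-measure argument. General methods for
structured bandits \citep{combes2017} optimize the coefficient of $\ln T$ with the
arm set fixed. Bandits with cost subsidy \citep{juneja2026} also seek the cheapest
feasible arm and track two losses, but without an ordering of the means.

Bayesian bisection goes back to \citet{horstein1963} and \citet{bz1974}. Our
Lemma~\ref{lem:refine} follows the log-odds drift method
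\citep[see][]{naghshvar2015}. \citet{karp2007} introduced noisy search with
monotone probabilities. \citet{gretta2023} obtained the capacity constant for it
when the noise parameters are given. From them we take the plan of running the
Bayesian update for extreme rates and then testing the candidates it produces. For
a known channel, sharp sums of a search term and a confirmation term appear in
feedback coding \citep{burnashev1976} and in search with symmetric noise
\citep{gu2023}.

Feedback coding over unknown channels is studied by \citet{tchamkerten2006} and
\citet{shayevitz2009}. There the sender can transmit agreed symbols to probe the
channel, whereas our learner cannot probe the arms next to $a^*$ before finding
them. Search with unequal costs on the two sides of the target has been studied
without noise \citep{efraimidis2010,leng2023}. Our price update is the online
gradient method of \citet{zinkevich2003}. We use it in the manner of
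\citet{blackwell1956}, to turn a guarantee for each price into a guarantee for the
pair of counts.

\section{Conclusion}

We determined the first-order regret of the closest sufficient arm problem jointly
in $J$ and $T$, together with the exact trade-off between violations and
overshoots. Neither the success rates nor the horizon need to be known, and the
rates may vary over time. Optimality is over the class of $(p,q)$-instances, so a
particular instance can be easier. Our results are theoretical. The remainder in
\eqref{eq:search} is large, and we do not claim a practical gain at the values of
$J$ used in current networks. The optimal second-order term remains open.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

Constants in $\mathcal O$, $\Omega$ and $\asymp$ depend only on $R$ and $\Lambda$,
and $M_0$ is large in terms of them. We analyze the infinite run. A guess is
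\emph{valid} if $p\le p_\theta$ and $q_\theta\le q$. A batch is \emph{right} if it
is low exactly when its arm is below $a^*$. If both batches of a test are right,
the cell passes exactly when it contains $a^*$.

Three facts follow directly from the algorithms.
\begin{itemize}
\item Each guess is used in at most one epoch, and an epoch calls \textsc{Refine}
at most $M^3$ times.
\item A call of \textsc{Refine} makes $\mathcal O(M)$ tests and
$\mathcal O(M^2n_\theta)$ pulls.
\item Each stage is at least twice as large as the previous one, even across calls
of \textsc{Hold}. Hence the $i$th stage of the run has size at least $2^i$. During
a stage of size $s$ no arm has more than $s$ checks, and the stage makes at most
$2s$ pulls.
\end{itemize}

We first prove lemmas on the guesses, on \textsc{Refine} and on the evidence. We
then bound the largest size at which anything goes wrong, and bound the cost of
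the run in terms of that size.

\begin{lemma}\label{lem:guess}
\leavevmode
\begin{enumerate}
\item[(i)] A guess of level $\sigma$ has $n_\theta\asymp4^\sigma b_\sigma/M^2$ and
$\logit q_\theta-\logit p_\theta=\mathcal O(2^{-\sigma}\ln M)$.
\item[(ii)] For all $x>0$,
$\sum_{\theta:n_\theta\le x}n_\theta=\mathcal O(M^2x)$.
\item[(iii)] There is a number $n_0$ with
\[
 M^5n_0\le\Big(1+\mathcal O\Big(\frac{\ln M}M\Big)\Big)\frac{\ln J}{C_\Lambda(p,q)}
 +\mathcal O\Big(\frac{M^6\ln(2/\gamma)}{\gamma^2}\Big)
\]
such that, for every $x>0$, some valid guess has
$x\le n_\theta\le n_0+\mathcal O(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $p'\le R\le q'$ with $p'<q'$, and for $\lambda\in\Lambda$, we have
$C_\lambda(p',q')\asymp(q'-p')^2$. The lower bound is Pinsker's inequality. For
the upper bound take $m=R$ and use
\begin{equation}\label{eq:chi}
 \kl(x,y)\le\frac{(x-y)^2}{y(1-y)} .
\end{equation}
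Since $q_\theta-p_\theta\asymp2^{-\sigma}$, the first part of (i) follows. For the
second part, note that $p_\theta\ge R/M$ and $1-q_\theta\ge(1-R)/M$, which settles
$\sigma=0$. For $\sigma\ge1$ these two quantities are at least $R/2$ and
$(1-R)/2$, so $\logit$ has bounded derivative on $[p_\theta,q_\theta]$.

The quantity $4^\sigma b_\sigma$ grows by a factor between $4$ and $8$ per level,
and each level has at most $M^2$ guesses. This gives (ii).

For (iii), put $y=\gamma/R$ and $z=(q-R)/(1-R)$. Choose $\sigma\ge0$ with
$2^{-\sigma-1}<\max\{y,z\}\le2^{-\sigma}$. Then $q-p\asymp2^{-\sigma}$ and
$2^\sigma\le1/\gamma$. Let $i=\min\{M-1,\lfloor M2^\sigma y\rfloor\}$ and
$k=\min\{M-1,\lfloor M2^\sigma z\rfloor\}$. Then $\theta=(\sigma,i,k)$ is a valid
guess, and both $p_\theta-p$ and $q-q_\theta$ are at most $2^{-\sigma}/M$. For
$m\in[p_\theta,q_\theta]$, \eqref{eq:chi} and (i) give
\[
 \kl(p,m)-\kl(p_\theta,m)
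 =\kl(p,p_\theta)+(p_\theta-p)(\logit m-\logit p_\theta)
 =\mathcal O(4^{-\sigma}\ln M/M).
\]
The same bound holds for $q$ and $q_\theta$. Take $m$ to be the balance point of
$C_\lambda(p_\theta,q_\theta)$ and minimize over $\lambda\in\Lambda$. This yields
$C_\Lambda(p,q)\le(1+\mathcal O(\ln M/M))\,C_\Lambda(p_\theta,q_\theta)$. Also
$M^3b_\sigma\le\ln J+M^3\ln2+M^6(\sigma+1)$. So $n_0=n_\theta$ satisfies the
stated bound.

If $x\le n_0$, this guess is the one required. Otherwise raise $\sigma$, keeping
$i$ and $k$ fixed, until the size first reaches $x$. Each such step preserves
validity and multiplies the size by $\mathcal O(1)$.
\end{proof}

Consider a call \textsc{Refine}$(U,\theta,\lambda)$ in which $\theta$ is a valid
guess of level $\sigma$ and $a^*\in U$. Let $c^*$ be the child containing $a^*$.
After $t$ steps, put $Z_t=\logit w(c^*)$ and $H_t=\lambda\cdot\beta(c^*)$. Write
$C'=C_\lambda(p_\theta,q_\theta)$. We say that the call \emph{lags} if
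$Z_t\le C'H_t-(1+1/M)b_\sigma$ after some step.

\begin{lemma}\label{lem:refine}
Given the past, such a call lags with probability at most $M^{-10(\sigma+1)}$. If
it does not lag and all its batches are right, it returns $c^*$.
\end{lemma}

\begin{proof}
Condition on the history before a step. Let $f$ be the prediction of $c^*$ for the
arm pulled. Let $g$ be the weighted mean prediction of the other children. Both
are functions of the random choice of arm. If the outcome is $Y$, Bayes' rule
changes $Z$ by
\[
 \Delta Z=Y\ln\frac fg+(1-Y)\ln\frac{1-f}{1-g}.
\]
If $f=p_\theta$, the arm is below $a^*$, so $Y$ has conditional mean at most $f$.
In this case $f\le g$, so $\Delta Z$ is nonincreasing in $Y$. If $f=q_\theta$, the
arm is at least the right endpoint of $c^*$, and both comparisons are reversed. In
either case $\E[\Delta Z\mid\text{arm}]\ge\kl(f,g)$.

Now average over the choice between the two endpoints of the selected child $c$,
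and let $\bar f$ and $\bar g$ be the means of $f$ and $g$. Only the prediction of
$c$ depends on this choice. So $f$ is constant if $c\ne c^*$, and $g$ is constant
if $c=c^*$. By convexity, $\E\,\kl(f,g)\ge\E\,\kl(f,\bar g)$ in both cases. The
children predicting $p_\theta$ have expected total weight $\omega$. Hence
$w(c^*)\bar f+(1-w(c^*))\bar g=m$, and $m$ lies between $\bar f$ and $\bar g$.
Therefore
\[
 \E\,\kl(f,\bar g)=\E\,\kl(f,\bar f)+\kl(\bar f,\bar g)
 \ge\E\,\kl(f,\bar f)+\kl(\bar f,m)=\E\,\kl(f,m).
\]
Since $m$ is the balance point, $\kl(f,m)=C'\Delta H$. Thus $Z_t-C'H_t$, stopped
when the call ends, is a submartingale.

It starts at $-\ln(B-1)\ge-b_\sigma$. By Lemma~\ref{lem:guess}(i), it has
$\mathcal O(4^\sigma b_\sigma)$ increments, each of absolute value
$\mathcal O(2^{-\sigma}\ln M)$. By the maximal form of Azuma's inequality, it ever
falls $b_\sigma/M$ below its start with probability at most
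$\exp(-\Omega(b_\sigma/(M\ln M)^2))$. Since $b_\sigma\ge M^3(\sigma+1)$, this is
at most $M^{-10(\sigma+1)}$ for $M\ge M_0$.

Suppose now that the call does not lag and its batches are right. Then no child
other than $c^*$ can be returned. Each block increases $H$ by between
$\lambda_{\min}Mn_\theta$ and $\lambda_{\max}Mn_\theta$. So, unless the call has
already returned, some block ends with
\[
 (M^2+M)n_\theta\le H_t\le(M^2+M+\lambda_{\max}M)n_\theta .
\]
As $C'\ge C_\Lambda(p_\theta,q_\theta)$, we then have
$C'H_t\ge(1+1/M)b_\sigma$, and so $Z_t>0$. Thus $c^*$ is the unique heaviest
child, and it is returned.
\end{proof}

\begin{lemma}\label{lem:evidence}
If $j\ge a^*$, then $E_j$ is a nonnegative supermartingale that starts at $1$.
Moreover, for $y\in[0,R)$ and $\eta\in(0,1)$ there is a decreasing affine function
$\ell$, with $\ell(y)\ge(1-\eta)\kl(y,R)$, such that the evidence after any checks
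$Y_1,\dots,Y_N$ of any arm $j$ satisfies
\[
 \ln E_j\ge\ln\big(\eta(R-y)\big)+\sum_{i=1}^N\ell(Y_i).
\]
\end{lemma}

\begin{proof}
If $x\le R\le\mu$, then $\mu x/R+(1-\mu)(1-x)/(1-R)\le1$. This gives the first
claim. For the second, let $\ell(Y)$ be the average of
$Y\ln\frac xR+(1-Y)\ln\frac{1-x}{1-R}$ over $x\in[y,y+\eta(R-y)]$. The bound on
$\ln E_j$ follows by restricting the integral to this interval and applying
Jensen's inequality. At $Y=y$ the averaged expression is concave in $x$. It equals
$\kl(y,R)$ at $x=y$ and $0$ at $x=R$. So it is at least $(1-\eta)\kl(y,R)$ on the
interval.
\end{proof}

Let $n_*$ be the least positive integer such that
\begin{equation}\label{eq:nstar}
 s\gamma^2/4\ge4\ln(Ms)+\ln(4/\gamma)\qquad\text{for all }s\ge n_* .
\end{equation}
Then $n_*=\mathcal O(\gamma^{-2}\ln(M/\gamma))$. A \emph{mishap of size $s$} is
any of the following events.
\begin{enumerate}
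\item[(M1)] $s\ge n_*$, and a batch of size $s$ is not right.
\item[(M2)] $s\ge n_*$, arm $a^*-1$ is checked at least $s$ times, and its first
$s$ checks have mean above $R-\gamma/2$.
\item[(M3)] A stage of size $s$ with candidate $j>a^*$ reaches line~6 of
\textsc{Hold}.
\item[(M4)] A call of \textsc{Refine} with a valid guess of size $s$, on a cell
containing $a^*$, lags.
\end{enumerate}
Let $X$ be the supremum of the sizes of all mishaps, with $X=0$ if there are none.

\begin{lemma}\label{lem:mishap}
$\E X=\mathcal O(1+M^{-7}b_0)$.
\end{lemma}

\begin{proof}
We bound the contribution of each type.

(M1) and (M2). By \eqref{eq:nstar}, $\sqrt{3\ln(Ms)/s}\le\gamma/2$ and
$e^{-s\gamma^2/2}\le(Ms)^{-6}$ for $s\ge n_*$. By the martingale form of
Hoeffding's inequality, each batch of size $s$ fails to be right with conditional
probability at most $(Ms)^{-6}$. The same bound holds for (M2). By
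Lemma~\ref{lem:guess}(ii), there are $\mathcal O(M^2)$ guesses of size $s$. Each
draws $\mathcal O(M^4)$ test batches, and at most one stage has size $s$. The
contribution is at most
$\sum_s s\cdot\mathcal O(M^6)(Ms)^{-6}=\mathcal O(1)$.

(M3). A stage with size in $[2^i,2^{i+1})$ is among the first $i$ stages of the
run. These stages consult the evidence of at most $i$ arms, and each evidence
equals $1$ when it is first consulted. A mishap in this range requires that one of
these arms is at least $a^*$ and that its evidence reaches $2^i(i\ln2)^3$. By
Lemma~\ref{lem:evidence} and Ville's inequality, this has probability at most
$i\,2^{-i}(i\ln2)^{-3}$. The contribution is at most
$\sum_{i\ge1}2i\,(i\ln2)^{-3}=\mathcal O(1)$.

(M4). Level $\sigma$ has at most $M^5$ calls, each of size
$\mathcal O(4^\sigma(\sigma+1)b_0/M^2)$. By Lemma~\ref{lem:refine}, the
contribution is
$\sum_{\sigma\ge0}\mathcal O(M^34^\sigma(\sigma+1)b_0)\,M^{-10(\sigma+1)}
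=\mathcal O(M^{-7}b_0)$.
\end{proof}

Let $\nu_-$ count all pulls of extended arms below $a^*$, except the checks of arm
$a^*-1$. Let $\nu_+$ count all pulls of extended arms above $a^*$. Put
$\nu=(\nu_-,\nu_+)$ and $S=n_*+X$. Then $S$ is almost surely finite, $S\ge n_*$,
and no mishap has size $S$ or more.

\begin{lemma}\label{lem:path}
Almost surely, for every $\lambda^\circ\in\Lambda$,
\[
 \lambda^\circ\cdot\nu\le(M^5+\mathcal O(M^4))\,n_0+\mathcal O(M^7S).
\]
\end{lemma}

\begin{proof}
\emph{Large stages.} We claim that a stage of size $s\ge S$ returns if and only if
its candidate $j$ differs from $a^*$. If $j>a^*$, it returns because (M3) does not
occur. If $j<a^*$, it either returns in line~3 or draws a batch, which is low. If
$j=a^*$, its batch is not low. Nor can it return in line~3. Indeed, after $s$
checks of arm $a^*-1$ their mean is at most $R-\gamma/2$.
Lemma~\ref{lem:evidence} with $y=R-\gamma/2$ and $\eta=1/2$, Pinsker's inequality
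and \eqref{eq:nstar} then give
\[
 \ln E_{a^*-1}\ge\ln(\gamma/4)+s\gamma^2/4\ge4\ln s\ge\ln(s\ln^3s).
\]
This proves the claim. In particular, a call of \textsc{Hold} that never returns
has $j=a^*$, and it adds nothing to $\nu$.

\emph{Early epochs.} Call an epoch early if $n_\theta<S$, and late otherwise.
Outside \textsc{Hold}, an epoch makes $\mathcal O(M^5n_\theta)$ pulls. By
Lemma~\ref{lem:guess}(ii), these total $\mathcal O(M^7S)$ over the early epochs.
In a call of \textsc{Hold} from an early epoch, the first stage of size at least
$S$ has size below $2S$. By the claim, the call either returns a value below $2S$
or never returns. Since stage sizes double, the calls that return make
$\mathcal O(S)$ pulls in all. If there is no late epoch, we are done.

\emph{Late epochs.} Let $\theta^1$ be the first valid guess of size at least $2S$,
and let $n_1$ be its size. By Lemma~\ref{lem:guess}(iii),
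$n_1\le n_0+\mathcal O(S)$. Early calls of \textsc{Hold} return values below $2S$,
so they do not skip $\theta^1$.

All batches in late epochs are right. After the first late opening test, $U$
contains $a^*$. From then on $U$ always contains $a^*$ and is never reset. So the
late epochs contain at most $M^3$ successful calls of \textsc{Refine} in total. A
late call of \textsc{Hold} has $j=a^*$ and never returns, so no guess is skipped
after a late epoch. By Lemma~\ref{lem:refine}, no call of \textsc{Refine} with
guess $\theta^1$ fails. Hence the run never moves past $\theta^1$.

Each late epoch has one opening test and at most one failed call. By
Lemma~\ref{lem:guess}(ii), these make
$\sum_{n_\theta\le n_1}\mathcal O(M^2n_\theta)=\mathcal O(M^4n_1)$ pulls. The
tests inside successful calls make $M^3\cdot\mathcal O(Mn_1)$ pulls.

It remains to count the steps of the late successful calls. Number these calls
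$k=1,\dots,K$, where $K\le M^3$, and assume $K\ge1$. Let $\lambda^k$, $\beta^k$
and $n^{(k)}\le n_1$ be their prices, returned bills and sizes. Each returns the
child containing $a^*$, so together their steps add at most $\sum_k\beta^k$ to
$\nu$, coordinate by coordinate. The acceptance rule of \textsc{Refine} gives
\[
 \sum_k\lambda^k\cdot\beta^k\le(M^5+\mathcal O(M^4))\,n_1 .
\]
Put $h_k=1/(M^3n^{(k)})$, which is nonincreasing in $k$. Projection onto $\Lambda$
does not increase the distance to $\lambda^\circ$, so
\[
 \|\lambda^{k+1}-\lambda^\circ\|^2\le\|\lambda^k-\lambda^\circ\|^2
 -2h_k(\lambda^\circ-\lambda^k)\cdot\beta^k+h_k^2\|\beta^k\|^2 .
\]
Divide by $2h_k$, sum over $k$, and use $\|\beta^k\|=\mathcal O(M^2n^{(k)})$. This
gives
\[
 \sum_k(\lambda^\circ-\lambda^k)\cdot\beta^k
 \le\frac{\operatorname{diam}(\Lambda)^2}{2h_K}+\frac12\sum_kh_k\|\beta^k\|^2
 =\mathcal O(M^4n_1).
\]
The late epochs therefore add at most $(M^5+\mathcal O(M^4))n_1$ to
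$\lambda^\circ\cdot\nu$. The lemma follows from $n_1\le n_0+\mathcal O(S)$.
\end{proof}

We now prove Theorem~\ref{thm:upper}. Let $N$ be the number of checks of arm
$a^*-1$ in the first $T$ rounds. A real violation is a pull of an extended arm
below $a^*$, and a real overshoot is a pull of an extended arm above $a^*$. Hence
$V(T)\le\E\nu_-+\E N$ and $W(T)\le\E\nu_+$. Set $V_2=\min\{V(T),\E N\}$ and
$V_1=V(T)-V_2$, so that $V_1\le\E\nu_-$.

Take expectations in Lemma~\ref{lem:path}. By Lemma~\ref{lem:mishap},
\[
 M^7\,\E S=\mathcal O(M^7n_*+b_0)
 =\mathcal O\big(M^7\gamma^{-2}\ln(M/\gamma)+M^{-3}\ln J\big).
\]
Together with Lemma~\ref{lem:guess}(iii) and $C_\Lambda(p,q)=\mathcal O(1)$, this
proves \eqref{eq:search}.

For \eqref{eq:check}, observe that every stage of size $s$ is preceded by a batch
of size $s/2$. So the stages begun by round $T$ have $s\le2T$. A check is then
made only when the evidence is below $z=2T\ln^3(2T)$, and it multiplies the
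evidence by at most $1/(1-R)$. Thus $E_{a^*-1}\le z/(1-R)$ after round $T$.

Apply Lemma~\ref{lem:evidence} with $y=p$ and $\eta=1/(1+\ln T)$. At each check of
arm $a^*-1$, the conditional mean of $\ell(Y)$ is at least
$\ell(p)\ge(1-\eta)\kappa$. Taking expectations gives
\[
 (1-\eta)\,\kappa\,\E N\le\ln\frac z{1-R}+\ln\frac{1+\ln T}{\gamma}
 \le\ln T+4\ln\ln T+\mathcal O(\ln(2/\gamma)).
\]
Since $1/(1-\eta)=1+1/\ln T$, inequality \eqref{eq:check} follows. \qed

\section{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:exact}}
\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use the chain rule and data processing for relative entropy, and the elementary
bound $\kl(x,y)\ge x\ln(1/y)-\ln2$.

For \eqref{eq:L1} we may assume $2s<J-1$, since otherwise the right side is
negative. Let $P_a$ be the law of the run under $\mathcal I_a$. Let $Q$ be its law
when every arm has rate $m$. Let $F_a$ be the event that arm $a-1$ or arm $a$ is
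selected in the first $s$ rounds. Markov's inequality gives $P_a(F_a)\ge1-G/s$. At
most $2s$ of the events $F_a$ occur in any run, so $\sum_aQ(F_a)\le2s$.

Stop the transcript when $a-1$ or $a$ is first selected, before the outcome is
seen, or after $s$ rounds if that comes first. The stopped transcript determines
$F_a$, and it contains no outcome of arm $a-1$ or arm $a$. Therefore
\[
 \kl\big(P_a(F_a),Q(F_a)\big)\le
 \kl(p,m)\,\E_{P_a}\#\{t\le T:A_t\le a-2\}
 +\kl(q,m)\,\E_{P_a}\#\{t\le T:A_t>a\}.
\]
Average over $a$. The right side becomes the left side of \eqref{eq:L1}. By joint
convexity, the average of the left side is at least $\kl(x,y)$ for some
$x\ge1-G/s$ and $y\le2s/(J-1)$. This proves \eqref{eq:L1}.

For \eqref{eq:L2}, consider the event that arm $a$ is pulled more than $T/2$
times. Under $\mathcal I_a$ it has probability at least $1-2G/T$. Under
$\mathcal I'_a$ the optimal arm is $a-1$, so it has probability at most $2G/T$.
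The two instances differ only at arm $a-1$. The relative entropy between the laws
of the two runs is thus $\kl(p,R)$ times the expected number of pulls of that arm
under $\mathcal I_a$. Apply data processing and average over $a$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
\emph{Attainability.} For (a), use Corollary~\ref{cor:regret}. For (b), note that
$J\to\infty$. Use Corollary~\ref{cor:pair}, with $\varepsilon=\varepsilon(J)$
tending to $0$ so slowly that $c_1=o(\ln J)$. This choice does not depend on
$(p,q)$. Every $\mathcal I_a$ and $\mathcal I'_a$ is a $(p,R)$-instance, so these
policies have regret $\mathcal O(\ln(JT))$ on all of them. Hence they are
consistent.

\emph{Converse.} Take a consistent sequence. Let $G$ be its largest regret on
these instances, or $1$ if that is larger. Apply Theorem~\ref{thm:lower} with
$s=\min\{T,\lceil G\ln T\rceil\}$. Then $G/s\to0$ and $\ln s=o(\ln(JT))$. For each
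fixed $m\in(0,1)$ we obtain
\begin{equation}\label{eq:asym}
 \kl(p,m)(\bar V-\bar N)+\kl(q,m)\bar W\ge\ln J-o(\ln(JT)),\qquad
 \kappa\bar N\ge\ln T-o(\ln(JT)).
\end{equation}

For (a), choose $m$ with $\kl(p,m)=\kl(q,m)=C$. Divide the two inequalities by $C$
and $\kappa$, respectively, and add them. If $q=R$, every $\mathcal I'_a$ is
itself a $(p,q)$-instance. Any sequence or subsequence of policies that beat the
stated rate would then be consistent, which we have just ruled out.

For (b), put $v'=v-\rho/\kappa$. Since $\bar V\ge\bar N$, \eqref{eq:asym} gives
$v'\ge0$ and
\[
 v'\,\kl(p,m)+w\,\kl(q,m)\ge1\qquad\text{for all }m\in(0,1).
\]
Letting $m\to p$ shows that $w>0$, and letting $m\to q$ shows that $v'>0$. Take
$\alpha=v'/(v'+w)$ and $m=\alpha p+(1-\alpha)q$. The inequality becomes
$(v'+w)I_\alpha\ge1$. Hence $v'\ge\alpha/I_\alpha$ and
$w\ge(1-\alpha)/I_\alpha$.
\end{proof}

\end{document}
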